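# The Price of Conservatism: Minimax Exponents for Stochastically Dominant Surrogate Models on Sobolev Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A surrogate model whose output stochastically dominates that of an expensive simulation bounds a whole family of risk measures at once. We determine how much accuracy must be given up for this dominance to hold, with prescribed confidence, for the true output law. The input is uniform on $[0,1]^d$, and the model lies in the unit ball of $W^s_p$, with $s$ an integer, $1<p<\infty$ and $sp>d$. Error is measured in $L^q$ with $1\le q\le p$, and $n$ noise-free evaluations may be chosen adaptively and at random. Without constraints, the optimal error is of order $n^{-s/d}$. We show that, up to logarithmic factors, second-order dominance costs nothing, while first-order dominance costs nothing if and only if $s\le d$. For $s>d$ it multiplies the optimal error by $n^{\kappa}$, where

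$$\kappa=\frac1p\max\Big\{\frac{s-d}{s-1},\ 1-\frac{d}{q(s-d)}\Big\}.$$

The lower bounds cover surrogate models of every form. The upper bounds are attained with at most two rounds of evaluations.

**Keywords:** Uncertainty quantification, risk, stochastic dominance, surrogate models, minimax rates, near-critical values

## 1 Introduction

Safety decisions often rest on the distribution of an output $Y=f(X)$, such as the deflection of a structure under uncertain loads $X$. When $f$ is expensive, risk is computed from a surrogate model $\hat f$ built from a few evaluations. Understating the risk can lead to the approval of an unsafe design, so $\hat f$ is commonly biased toward caution. Safety margins [3] and risk-tuned regression [4] are two ways of doing this.

Jakeman, Kouri and Huerta [1] proposed to serve many risk preferences at once by requiring $\hat f(X)$ to stochastically dominate $Y$. Their aim was a conservative surrogate model that converges as fast as least squares. Two questions remain after their work. First, their guarantee concerns the empirical law of the training data, and their experiments show that the true risk can still be underestimated. Second, their bound under dominance constraints [1, Prop. 4.1] contains the uniform approximation error. On an $L^2$ Sobolev ball, the optimal uniform error from $n$ evaluations exceeds the optimal $L^2$ error by a factor $\sqrt n$. We therefore ask: *can a surrogate model dominate the true output and still converge at the unconstrained rate?*

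Related results address other parts of the problem. The review [5] describes non-asymptotic certification with surrogate models as a difficult outstanding task. For one failure threshold, optimal deterministic bounds are known for Lipschitz models under a level-set condition [6]. For the mean, optimal confidence bounds on Sobolev classes are given in [8]. An accurate surrogate model also approximates the output law in Wasserstein distance [7], but with an error of unknown sign. To our knowledge, no optimal rate was known for dominance of the whole law.

The main contributions of this paper, in the setting of Section 2.2, are:

- The minimax exponents for pointwise, first-order and second-order dominance of the true output (Theorem 3.1). No condition is placed on the level sets of $f$ or on the density of $Y$.
- A threshold at $s=d$. Above it, no method attains the unconstrained rate under first-order dominance, although the loss is smaller than for pointwise dominance when $d\ge2$.
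- A correction that makes any Lipschitz surrogate model first-order dominant with high probability, given an upper bound on its residual (Proposition 4.2). In $L^2$, this bound enters the error divided by the square root of the number of extra evaluations, up to logarithms.

Several ingredients are borrowed. Sampling the residual of an approximation is the control-variate idea, used for confidence statements in [8, 9]. Hiding bumps from an algorithm goes back to Bakhvalov (see [11]), and gaps between estimation and valid confidence statements are familiar in statistics [10]. Our staircase is a finite version of Whitney's construction [12]. We also use Yomdin's estimate of near-critical values [13], regular cell decompositions [15, 16], and a stopping rule in the manner of Birman and Solomyak [17].

Section 2 formulates the problem and Section 3 states the main theorem. Section 4 describes the surrogate models, Section 5 specializes to mean-squared error, and Section 6 concludes. Proofs are in the appendices.

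## 2 Risk Assessment with Conservative Surrogate Models

Throughout, $X$ is uniform on $\Omega=[0,1]^d$ and $|E|$ is the Lebesgue measure of a set $E$. We write

$$G_f(t)=|\{f>t\}|,\qquad f^*(u)=\inf\{t: G_f(t)\le u\}\quad(0<u<1)$$

for the probability of failure at threshold $t$ and for the decreasing quantile function.

### 2.1 Stochastic Dominance

We compare three requirements, each stronger than the next.

- **Pointwise dominance.** $\hat f\succeq_0 f$ if $\hat f\ge f$ almost everywhere.
- **First-order dominance (FSD).** $\hat f\succeq_1 f$ if $G_{\hat f}(t)\ge G_f(t)$ for all $t$. Then $\mathcal R(\hat f(X))\ge\mathcal R(Y)$ for every monotone, law-invariant risk measure $\mathcal R$ [2, Ch. 6].
- **Second-order dominance (SSD).** $\hat f\succeq_2 f$ if $\int_0^u\hat f^*\ge\int_0^u f^*$ for all $u$. As in [1], this is the increasing convex order. It says that the average value-at-risk is not underestimated at any level.

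### 2.2 Conservative Methods

Fix integers $d,s\ge1$ and real numbers

$$1<p<\infty,\qquad sp>d,\qquad 1\le q\le p,\qquad 0<\alpha<1. \tag{1}$$

Let $\mathcal F$ be the unit ball of $W^s_p(\Omega)$. Its elements are continuous. A *method with budget $n$* draws a random seed, evaluates $f$ exactly at no more than $n$ adaptively chosen points, and returns a function $\hat f\in L^q(\Omega)$. All quantities below are assumed measurable in the seed. The method is *conservative of order $j$* if

$$\mathbb P(\hat f\succeq_j f)\ge1-\alpha\qquad\text{for every } f\in\mathcal F .$$

The best accuracy of such methods is

$$e^{(j)}_n=\inf\ \sup_{f\in\mathcal F}\big(\mathbb E\|\hat f-f\|_q^q\big)^{1/q},$$

where the infimum is over methods with budget $n$ that are conservative of order $j$. Without a dominance requirement, this quantity is of order $n^{-s/d}$ [11].

Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $d,s,p,q,\alpha$.

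## 3 The Price of Conservatism

**Theorem 3.1.** *Assume (1). Put $\kappa_0=1/p$, $\kappa_2=0$ and*

$$\kappa_1=\begin{cases}0,& s\le d,\\[1mm] \dfrac1p\max\Big\{\dfrac{s-d}{s-1},\ 1-\dfrac{d}{q(s-d)}\Big\},& s>d.\end{cases}$$

*Then, for $j=0,1,2$ and all sufficiently large $n$,*

$$c\,n^{-s/d+\kappa_j}\ \le\ e_n^{(j)}\ \le\ C\,n^{-s/d+\kappa_j}(\log n)^C .$$

The exponents arise as follows. After $n$ evaluations, a bump of volume $1/n$ and height $n^{-s/d+1/p}$ may remain unseen. One such bump has little effect on the $L^q$ error. A conservative method, however, must insure against every place the bump could be. Pointwise dominance insures at every input, FSD at every output level, and SSD only at the top of the output range.

For FSD, the insurance is most expensive at levels where $f$ is nearly flat, because there the whole bump crosses the threshold. When $s\le d$, the smoothness at which the Morse–Sard theorem begins to hold, insuring every level is affordable. When $s>d$, near-critical levels are rare, but not rare enough. The first term of $\kappa_1$ comes from models made of many gentle ramps. The second comes from models with many flat local maxima, each lying just below a range of improbable outputs.

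A positive failure probability $\alpha$ is essential for the favorable part of the theorem.

**Proposition 3.2.** *Assume (1) and $s\ge2$. A method with budget $n$ that satisfies $\hat f\succeq_1f$ almost surely for each $f\in\mathcal F$ has worst-case error at least $c\,n^{-s/d+1/(pd)}$.*

## 4 Constructing Surrogate Models that Dominate the True Output

Every construction modifies a base surrogate model $g$, with residual $r=f-g$. The *rank* of an input is

$$U(x)=|\{y:g(y)>g(x)\}|+|\{y:g(y)=g(x),\ y_1\le x_1\}| .$$

It is uniformly distributed on $(0,1)$, and $g=g^*(U)$ almost everywhere. Our surrogate models are nonincreasing functions of $U$, so they never reverse the order in which $g$ ranks two scenarios.

For Theorem 3.1, divide $\Omega$ into $N=h^{-d}$ dyadic *cells* of side $h$. Let $g$ be the continuous tensor-product Lagrange interpolant of coordinate degree $s$, which uses $O(N)$ evaluations. Set

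$$\varepsilon=C_0h^s,\qquad A=\varepsilon N^{1/p}.$$

For a suitable $C_0\ge1$, standard interpolation estimates [18, §3.1] give, for all $f\in\mathcal F$,

$$\|r\|_p+h\|\nabla r\|_p\le\varepsilon,\qquad \|r\|_\infty\le A,\qquad\text{and, if } s>d,\quad h\|\nabla r\|_\infty\le A. \tag{2}$$

### 4.1 Pointwise and Second-Order Dominance

**Proposition 4.1.** *For this interpolant and every $f\in\mathcal F$,*

$$g+A\succeq_0f,\qquad g+\min\{A,\varepsilon U^{-1/p}\}\succeq_2f .$$

*The $L^q$ errors are $O(A)$ and $O(\varepsilon(1+\log N)^{1/p})$, respectively.*

### 4.2 First-Order Dominance for a General Base Model

For FSD we sample the residual and bound, at each threshold, the probability that $f$ exceeds the threshold while $g$ stays below it. The samples are stratified by rank. A Poincaré inequality then shows that a small shift of the quantiles of $g$ absorbs most of the sampling uncertainty.

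**Proposition 4.2.** *Let $1\le q<\infty$, let $g$ be any Lipschitz function on $\Omega$ with $|g|\le R$, and let $0<A\le R$. For $k\ge1$ and $0<\alpha<1$, put $\ell=\log(2kR/(\alpha A))$. There is a procedure with $O(k\ell^2)$ evaluations such that, for every $f\in L^q(\Omega)$ with $f\le g+A$, its output satisfies $\mathbb P(\hat f\succeq_1f)\ge1-\alpha$ and*

$$\mathbb E\|\hat f-f\|_q^q\le C_q\,\ell\,\Big(\|f-g\|_q^q+\frac{\|\nabla g\|_q^q}{k^q}+\frac{A^q}{k}\Big). \tag{3}$$

*The constants do not depend on $d$.*

Take the interpolant and $k=N$. Then $\|\nabla g\|_q\lesssim1$ and $A^q/N\le\varepsilon^q$. If $s\le d$, we also have $N^{-1}\le\varepsilon$, so the right side of (3) is $O(\varepsilon^q\log N)$.

### 4.3 First-Order Dominance for Smooth Models

When $s>d$, the gradient term in (3) is too large. We then stratify by the size of the gradient and by location as well.

**Proposition 4.3.** *Assume (1) and $s>d$. For large $N$ there is a method, conservative of order 1, that computes the interpolant, makes one further round of at most $N(\log N)^C$ evaluations, and satisfies*

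$$\sup_{f\in\mathcal F}\big(\mathbb E\|\hat f-f\|_q^q\big)^{1/q}\lesssim(\log N)^C\,A\,\max\Big\{N^{-\frac{d-1}{p(s-1)}},\ N^{-\frac{d}{pq(s-d)}}\Big\}.$$

Choosing $N\asymp n/(\log n)^C$ in Propositions 4.1–4.3 gives all the upper bounds of Theorem 3.1.

## 5 Example: Mean-Squared Error

Consider the least-squares setting $p=q=2$. The interpolant plus a constant margin loses a factor $\sqrt n$. For $d=1$ and $s\ge2$, no first-order dominant surrogate model has a better exponent. For $d\ge2$, a constant margin that ensures pointwise dominance is always suboptimal for FSD. When $s>d$, the second term in $\kappa_1$ is the larger one exactly when $d\ge3$ and $s>d(2d-3)/(d-2)$. Table 1 shows the three regimes.

*Table 1: The exponent $\theta$ of the optimal $L^2$ error $n^{-\theta}$, up to logarithms, on the unit ball of $H^s([0,1]^{10})$.*

| $s$ | Unconstrained or SSD | FSD | Pointwise | Obstruction to FSD |
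|---|---|---|---|---|
| 6 | 0.6 | 0.6 | 0.1 | none |
| 10 | 1 | 1 | 0.5 | none |
| 16 | 1.6 | 1.4 | 1.1 | ramps |
| 30 | 3 | 2.625 | 2.5 | flat maxima |

## 6 Conclusions

Given a Sobolev bound on the model, finitely many evaluations suffice to dominate its true output law. Up to logarithms, the unconstrained rate sought in [1] is always attainable under SSD, and it is attainable under FSD exactly when $s\le d$. For $s>d$ the loss is a limit on information, so no choice of basis, optimizer or sampling rule removes it.

The results assume uniform inputs, exact evaluations, integer smoothness and a known norm bound. We count only evaluations of $f$, and we have not optimized the logarithmic factors. Our FSD and SSD surrogate models are nonlinear modifications of $g$. We do not show that the same rates are attainable within a fixed polynomial space.

## Appendix A Proofs of Propositions 4.1 and 4.2

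**Proof of Proposition 4.1.** The pointwise claims follow from (2). Put $\psi(u)=\min\{A,\varepsilon u^{-1/p}\}$, which is nonincreasing. If $|S|=u$, then Hölder's inequality and (2) give

$$\int_Sf\le\int_0^ug^*+u\psi(u)\le\int_0^u(g^*+\psi).$$

Taking the supremum over $S$ proves SSD. Finally, $\|\psi\|_p^p=\varepsilon^p(1+\log N)$. □

For the rest of this appendix, $g$ is Lipschitz, $|g|\le R$ and $f\le g+A$, with $0<A\le R$. For an amplitude $0<a\le A$ and a level $\tau\in a\mathbb Z$, define the *crossing set* and the *window*

$$\mathcal C_{a,\tau}=\{g\le\tau-a,\ f>\tau\},\qquad \mathcal W_{a,\tau}=\{\tau-2a<g\le\tau-a\}.$$

We omit $a$ when it is fixed. The windows partition $\Omega$. Counting the levels in $[g+a,f)$ gives

$$a\sum_\tau 1_{\mathcal C_\tau}\le r\,1_{\{r>a\}}. \tag{4}$$

Call $\tau$ *active* if $|\tau|\le2R$. There are at most $5R/a$ active levels. At all other levels $\mathcal C_\tau$ is empty, and we always use zero as the bound on its measure.

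The first lemma turns bounds on crossing sets into a surrogate model. Only the part of a bound that exceeds the measure of the window is charged.

**Lemma A.1.** *Let $0<a_0\le A$ and $\mathcal A=\{2^{-j}A: j\ge0,\ 2^{-j}A\ge a_0\}$. Given numbers $M_a(\tau)\ge0$ for $a\in\mathcal A$ and $\tau\in a\mathbb Z$, put*

$$D_a=a\sum_\tau\big(M_a(\tau)-|\mathcal W_{a,\tau}|\big)_+ .$$

*From $g$ and these numbers one can construct $\hat f$ with*

$$\|\hat f-g\|_q^q\le C_q\Big(a_0^q+\sum_{a\in\mathcal A}a^{q-1}D_a\Big). \tag{5}$$

*If $M_a(\tau)\ge|\mathcal C_{a,\tau}|$ for all $a$ and $\tau$, then $\hat f\succeq_1f$.*

**Proof.** Write $\tau_a=a\lfloor t/a\rfloor$ and set

$$\tilde G(t)=\min\Big\{G_g(t-A),\ \min_{a\in\mathcal A}\big[G_g(\tau_a-a)+M_a(\tau_a)\big]\Big\},$$

$$\Gamma(u)=\max\big\{g^*(u),\ \inf\{t:\tilde G(t)\le u\}\big\},\qquad \hat f=\Gamma(U).$$

If all the bounds are valid, then $\tilde G\ge G_f$. Hence $\Gamma\ge f^*$, which gives FSD.

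In any case, $\Delta=\Gamma-g^*$ takes values in $[0,A]$. If $g^*(u)+3a\le t<\Gamma(u)$, then

$$G_g(\tau_a-2a)\le G_g(t-3a)\le u<\tilde G(t).$$

For fixed $t$, such $u$ have measure at most $(M_a(\tau_a)-|\mathcal W_{a,\tau_a}|)_+$. Integrating in $t$ gives $\int_0^1(\Delta-3a)_+\le D_a$.

Wherever $\Delta>12a_0$, some $a\in\mathcal A$ satisfies $\Delta/12<a\le\Delta/6$. For that $a$ we have $\Delta^q\le2(12a)^{q-1}(\Delta-3a)$. Integrating in $u$ proves (5). □

**Lemma A.2.** *Let $|E|>0$, $Z:E\to[0,b]$ and $k,L\ge1$. Let $\hat I$ be $|E|$ times the average of $Z$ at $\lceil8kL\rceil$ independent uniform points of $E$. Then $\mathbb E\hat I=\int_EZ$ and, with probability at least $1-e^{-L}$,*

$$\int_EZ\le2\hat I+b|E|/k .$$

**Proof.** We may assume $\int_EZ>b|E|/k$. The sum of the sampled values of $Z/b$ then has mean $\mu\ge8L$. By Chernoff's inequality, it is below $\mu/2$ with probability at most $e^{-\mu/8}$. □

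An open set $E$ has *Poincaré constant $\Pi$* if $\inf_c\int_E|u-c|\le\Pi\int_E|\nabla u|$ for all $u\in W^1_1(E)$.

**Lemma A.3.** *Let $E\subset\Omega$ have Poincaré constant $\Pi$, and let $k,L\ge1$. From $O(kL\log(2R/A))$ random evaluations, the same for all $a$, one obtains numbers $M_E(\tau)$ with the following properties. Each is at least $|E\cap\mathcal C_\tau|$ with probability at least $1-e^{-L}$. Moreover,*

$$M_E(\tau)\le\frac{2\Pi}{ka}\int_{E\cap\mathcal W_\tau}|\nabla g|+V_E(\tau),$$

*where $V_E\ge0$ and*

$$a\sum_\tau\mathbb EV_E(\tau)\le2\int_Er1_{\{r>a\}}+\frac{9A|E|}{k}.$$

**Proof.** Rank the points of $E$ by $g$. Take as strata the top and bottom fractions $2^{-j}$ of $E$, for $0\le j\le\lceil\log_2(R/A)\rceil$, and sample each as in Lemma A.2. For active $\tau$, put

$$m(\tau)=\min\{|E\cap\{g\le\tau-a\}|,\ |E\cap\{g>\tau-A\}|\}.$$

The set $E\cap\mathcal C_\tau$ lies in both of these sets. Up to a null set, it therefore lies in a stratum, determined by $g$, of measure at most $2m(\tau)+|E|A/R$. Let $M_E(\tau)$ be the bound of Lemma A.2 on this stratum for $Z=1_{\mathcal C_\tau}$, and let $\hat I(\tau)$ be the corresponding estimate.

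The Poincaré inequality for $u=\min\{(g-\tau+2a)_+,a\}$ gives

$$a\min\{|E\cap\{g\le\tau-2a\}|,\ |E\cap\{g>\tau-a\}|\}\le\Pi\int_{E\cap\mathcal W_\tau}|\nabla g| .$$

The minimum here is at least $m(\tau)-v(\tau)$, where $v(\tau)=|E\cap\{\tau-2A<g\le\tau-a\}|$. We may thus take

$$V_E(\tau)=2\hat I(\tau)+\big(2v(\tau)+|E|A/R\big)/k$$

at active levels, and zero elsewhere. The last claim follows from (4) and $a\sum_\tau v(\tau)\le2A|E|$. □

**Proof of Proposition 4.2.** The open unit cube has a Poincaré constant $\Pi$ that does not depend on $d$ [19]. Apply Lemma A.3 to it, and then Lemma A.1 with $a_0=A/k$. There are $O(\ell)$ amplitudes and at most $10Rk/A$ active pairs $(a,\tau)$. With $L=\log(10Rk/(\alpha A))$, all bounds hold together with probability at least $1-\alpha$. Since $(x-1)_+\le x^q$ for $x\ge0$,

$$a^{q-1}\mathbb ED_a\le a^q\int\Big(\frac{2\Pi|\nabla g|}{ka}-1\Big)_++2\|r\|_q^q+\frac{9A^q}k\le\Big(\frac{2\Pi}k\Big)^q\|\nabla g\|_q^q+2\|r\|_q^q+\frac{9A^q}k .$$

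Inserting this in (5) gives (3). □

## Appendix B Proof of Proposition 4.3

### B.1 Geometric Preliminaries

A set has *complexity at most $\nu$* if it is a Boolean combination of at most $\nu$ polynomial inequalities of degree at most $\nu$. We use two published results.

**(G1) Near-critical values** ([13]; see also [14, Thm. 1.6]). Let $P$ be a polynomial of degree at most $\nu$ on $\mathbb R^d$, let $\mathcal B$ be a ball of radius $\xi$, and let $\lambda>0$. Then $\{P(x):x\in\mathcal B,\ |\nabla P(x)|\le\lambda\}$ is covered by $C(d,\nu)$ intervals of length $\lambda\xi$.

**(G2) L-regular decomposition** ([15]; for families, [16]). For $d\ge2$, a bounded subset of $\mathbb R^d$ of complexity at most $\nu$ is a disjoint union of a null set and at most $C=C(d,\nu)$ open sets. After an orthogonal change of variables, each of these open sets has the form

$$\{(y,z):y\in V,\ \varphi(y)<z<\psi(y)\}.$$

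Here $V\subset\mathbb R^{d-1}$ is open, $\varphi<\psi$ are $C^1$ with gradients bounded by $C$, and $V$ and both graphs have complexity at most $C$. The constant is uniform because the sets of complexity at most $\nu$ form finitely many semialgebraic families.

**Lemma B.1.** *Let $S$ have complexity at most $\nu$ and lie in a ball of radius $\delta$, and let $0<\vartheta\le1/2$. Then $S$ contains at most $C\log^{d-1}(1/\vartheta)$ disjoint open sets with Poincaré constant $C\delta$ that cover all of $S$ except measure $C\vartheta\delta^d$. Here $C=C(d,\nu)$.*

**Proof.** Scale so that $\delta=1$ and induct on $d$. For $d=1$, $S$ is a bounded number of intervals and points. For $d\ge2$, it suffices to treat one set from (G2). Put

$$V_j=\{y\in V:2^{-j}<\psi(y)-\varphi(y)\le2^{1-j}\},\qquad 0\le j\le\lceil\log_2(1/\vartheta)\rceil .$$

The part lying over no $V_j$ has measure $O(\vartheta)$. Each $V_j$ has bounded complexity, so the induction hypothesis applies to it. The parts lying over the resulting remainders have total measure $O(\sum_j2^{-j}\vartheta)=O(\vartheta)$.

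Let $E'$ be one of the open pieces of $V_j$, and let $E$ be the part lying over it. The map

$$T(y,z)=\big(y,\ \varphi(y)+z(\psi-\varphi)(y)\big)$$

is a diffeomorphism from $E'\times(0,1)$ onto $E$. It has bounded differential and Jacobian in $(2^{-j},2^{1-j}]$. For $u\in W^1_1(E)$, put $v=u\circ T$ and $\bar v(y)=\int_0^1v(y,z)\,dz$. Then

$$\int|v-\bar v|\le\int|\partial_zv|,\qquad \inf_c\int_{E'}|\bar v-c|\le C\int|\nabla_yv| .$$

Adding these inequalities and changing variables gives the Poincaré inequality on $E$. □

### B.2 Scales

Let $s>d$ and let $N$ be large. Then $s-1>d/p$, so the gradients of functions in $\mathcal F$ are uniformly bounded and uniformly Hölder continuous. Difference quotients with a sufficiently small step therefore give $\nabla f(x)$ to accuracy $\varepsilon/h$. From $d+1$ evaluations we can thus compute a number $\rho(x)$ with

$$|r|+h|\nabla r|\le\rho\le|r|+h|\nabla r|+2\varepsilon\quad\text{a.e.}$$

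By (2), $\|\rho\|_p\le3\varepsilon$ and $\rho\le4A$. Fix a constant $R$ bounding $|g|$ and $A$.

We apply Lemma A.1 with

$$a_0=A(h/\delta_0)^{d-1},\qquad \delta_0=hN^{1/(p(s-1))}.$$

These choices give $A/h=C_0\delta_0^{s-1}$, $Na_0=C_0\delta_0^{s-d}$ and $a_0\ge\varepsilon$. Also $\delta_0\to0$ and $\delta_0/h\to\infty$.

Fix $a\in\mathcal A$. Let $\delta$ be the largest integer power of 2 not exceeding $\min\{1,(Na)^{1/(s-d)}\}$, and put $k=(\delta/h)^d$. Then $\delta\ge\delta_0/2\ge h$, and

$$A/h\lesssim\delta^{s-1},\qquad A(h/\delta)^{d-1}\lesssim a,\qquad \delta^s\le ka. \tag{6}$$

Using $O(NL\log^dN)$ evaluations, we will construct bounds $M_a(\tau)$ for which

$$\mathbb ED_a\lesssim\log^2N\,\Big(\int\rho1_{\{r>a\}}+\frac Ak\Big). \tag{7}$$

All strata will be determined by $g$.

### B.3 Blocks

Put $\Lambda=C_1\delta^{s-1}$. Call a dyadic cube $K$ *admissible* if some polynomial $P$ of degree less than $s$ satisfies $|\nabla g-\nabla P|\le\Lambda$ a.e. on $K$. By the Bramble–Hilbert lemma [18], a cube of side $\xi$ carries a polynomial of degree less than $s$ with

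$$\|\nabla f-\nabla P\|_{L^\infty(K)}\lesssim\xi^{s-1-d/p}\|f\|_{W^s_p(K)} .$$

By (2) and (6), we can choose $C_1$ so that $\Lambda\ge2A/h$ and every cell is admissible. An inadmissible cube of side $\xi$ has $\|f\|^p_{W^s_p(K)}\gtrsim\Lambda^p\xi^{d-p(s-1)}$. Hence there are $O(\delta^{-d}(\xi/\delta)^{p(s-1)-d})$ inadmissible cubes of side $\xi$.

Start from the dyadic cubes of side $\delta$ and subdivide the inadmissible ones repeatedly. Since $p(s-1)>d$, this partitions $\Omega$ into $O(\delta^{-d})$ admissible cubes with sides in $[h,\delta]$. We call them *blocks*.

On each block $K$, fix $P$ and split $K$ into a flat set and steep sets:

$$S_0=\{|\nabla P|<4\sqrt d\,\Lambda\},\qquad S_\lambda=\{\lambda\le|\nabla P|<2\lambda\},\quad \lambda=2^j\cdot4\sqrt d\,\Lambda,\ j\ge0 .$$

Since $|\nabla P|\lesssim1$ on $K$, only $O(\log N)$ values of $\lambda$ occur. Each satisfies $a\le A\le\lambda h$.

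### B.4 Flat Sets

Apply Lemma B.1 to each $S_0$ with $\vartheta=A/N$. On every resulting piece, the Poincaré constant is $O(\delta)$ and $|\nabla g|\lesssim\delta^{s-1}$. Apply Lemma A.3 to each piece with $C_2k$ in place of $k$. This takes $O(\delta^{-d}kL\log^dN)=O(NL\log^dN)$ evaluations.

For active $\tau$, let $M^{\rm fl}(\tau)$ be the sum of these bounds plus the total uncovered measure, which is $O(A/N)$. The pieces are disjoint, $\delta^s\le ka$ and $k\le N$. For $C_2$ large we therefore get

$$a\sum_\tau\mathbb E\big(M^{\rm fl}(\tau)-\tfrac12|\mathcal W_\tau|\big)_+\lesssim\int r1_{\{r>a\}}+\frac Ak. \tag{8}$$

### B.5 Steep Sets

**A trace estimate.** For every cell $Q\subset K$,

$$|\mathcal C_\tau\cap S_\lambda\cap Q|\le\frac{C_3}{\lambda h}\int_QZ,\qquad Z=\rho1_{\{r>a\}}. \tag{9}$$

To see this, cover $S_\lambda$ by the sets $\{|\partial_jP|\ge\lambda/\sqrt d\}$, and let $\gamma$ be a full segment of $Q$ in direction $j$. The $j$-th set meets $\gamma$ in $O(1)$ intervals. On each, $g$ is monotone with slope of size at least $\lambda/(2\sqrt d)$. Put $m=\sup_\gamma(r-a)_+$. Points of $\mathcal C_\tau\cap\gamma$ satisfy $\tau-a-m<g\le\tau-a$, so they occupy length $O(m/\lambda)$ in these intervals. Moreover,

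$$m\le\frac1h\int_\gamma(r-a)_++\int_\gamma|\partial_jr|1_{\{r>a\}}\le\frac1h\int_\gamma Z$$

for almost every $\gamma$. Integrating over the segments proves (9).

**Strata.** For each $K$, $\lambda$ and integer $i$, let $E=E(K,\lambda,i)$ be the union of the cells of $K$ that contain a point $x\in S_\lambda$ with $g(x)\in[i\lambda h,(i+1)\lambda h)$. Put $\lambda_E=\lambda$ and $I_E=(i\lambda h,(i+2)\lambda h)$.

The function $g-P$ oscillates by $O(\lambda h)$ on a cell and by $O(\lambda\delta)$ on a block. Applying (G1) at these two scales shows that, for fixed $K$ and $\lambda$,

- each cell lies in $O(1)$ strata, and
- there are $O(\delta/h)$ nonempty strata.

Apply Lemma A.2 to $Z$ on each nonempty stratum, with $b=4A$ and $k_1=C_4(\delta/h)^{d-1}$ in place of $k$. This takes $O(NL\log N)$ evaluations. A point of $\mathcal C_\tau\cap S_\lambda$ satisfies $g<\tau<g+\lambda h$, so its cell belongs to a stratum with $\tau\in I_E$. By (9), whenever the bounds of Lemma A.2 hold, the steep part of $\mathcal C_\tau$ has measure at most

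$$M^{\rm st}(\tau)=\sum_{E:\,\tau\in I_E}\frac{C_3}{\lambda_Eh}\Big(2\hat I_E+\frac{4A|E|}{k_1}\Big). \tag{10}$$

Each $I_E$ contains $O(\lambda_Eh/a)$ levels. The terms $\hat I_E$ therefore contribute $O(\log N\int Z)$ to $a\sum_\tau\mathbb EM^{\rm st}(\tau)$. To treat the terms $|E|$, we divide the cells into two kinds.

Let $Q^*$ be the cube of side $31h$ concentric with $Q$. Call $Q$ *regular* if $Q^*\subset K$ and

$$|\nabla P(y)-\nabla P(x)|\le\tfrac14|\nabla P(x)|\qquad\text{for all }x,y\in Q^* .$$

**Regular cells are absorbed by the window.** Let $Q\subset E$ be regular, let $\tau\in I_E$, and let $x$ be the point that places $Q$ in $E$. Put $\lambda=\lambda_E$ and $v=\nabla P(x)/|\nabla P(x)|$. Then $\partial_vg\ge\lambda/2$ and $|\nabla g|\le3\lambda$ a.e. on $Q^*$.

Take $y$ in the disk of radius $h$ centered at $x$ and orthogonal to $v$. The segment $\{y+tv:|t|\le14h\}$ lies in $Q^*$. On it, $g$ takes all values within $4\lambda h$ of $g(x)$, and these include $[\tau-2a,\tau-a]$. The segment thus meets $\mathcal W_\tau$ in length at least $a/(3\lambda)$. Hence

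$$|\mathcal W_\tau\cap Q^*|\gtrsim ah^{d-1}/\lambda .$$

A regular cell meets at most two steep sets, so for fixed $\tau$ it occurs in at most four terms of (10). The cubes $Q^*$ have bounded overlap. Regular cells therefore contribute $O(A|\mathcal W_\tau|/(k_1a))$ to the terms $|E|$ in (10). By (6), this is at most $\frac12|\mathcal W_\tau|$ once $C_4$ is large.

**Irregular cells are few.** In each block, $O((\delta/h)^{d-1})$ cells have $Q^*\not\subset K$. Let $Q$ be any other irregular cell that meets a steep set, and put $m_Q=\sup_{Q^*}|\nabla P|\ge\Lambda$. Then $\nabla P$ oscillates by at least $m_Q/8$ on $Q^*$. Equivalence of norms on polynomials gives

$$\int_{Q^*}\frac{|\nabla^2P|}{|\nabla P|+\Lambda}\gtrsim h^{d-1}.$$

On the other hand,

$$\int_K\frac{|\nabla^2P|}{|\nabla P|+\Lambda}\le\sum_{i,j}\int_K\big|\partial_j\log(|\partial_iP|+\Lambda)\big|\lesssim\delta^{d-1}\log N,$$

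because on each coordinate segment the logarithm has $O(1)$ monotone pieces and oscillation $O(\log N)$. Thus a block has $O((\delta/h)^{d-1}\log N)$ irregular cells that belong to strata.

Each such cell lies in $O(\log N)$ strata. Summed over all strata, their volume is $O((h/\delta)\log^2N)$. Through the terms $|E|$, they contribute

$$O\Big(\frac A{k_1}\,\frac h\delta\,\log^2N\Big)=O\Big(\frac Ak\log^2N\Big)$$

to $a\sum_\tau M^{\rm st}(\tau)$. Together with (8), these estimates prove (7) for $M_a=M^{\rm fl}+M^{\rm st}$ at the active levels.

### B.6 Completion of the Proof

Repeat the construction for the $O(\log N)$ amplitudes. Lemma A.2 is invoked at most $N^C$ times. With $L=C\log N$, all its bounds hold together with probability at least $1-\alpha$, and Lemma A.1 then gives FSD.

For the error, note that $a^{q-1}\int\rho1_{\{r>a\}}\le\|\rho\|_q^q\lesssim\varepsilon^q$. The definition of $\delta$ gives

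$$\frac{a^{q-1}A}k\lesssim\frac{A^q}N+\frac{a^{q-1}A}{N}(Na)^{-d/(s-d)} .$$

The first term is at most $\varepsilon^q$. The second is a constant times a power of $a$, so it is largest at an endpoint of $[a_0,A]$. At $a=a_0$ it is at most $a_0^{q-1}A(h/\delta_0)^d\le a_0^q$. At $a=A$ it is $O(A^qN^{-d/(p(s-d))})$. By (5) and (7),

$$\mathbb E\|\hat f-f\|_q^q\lesssim\log^3N\,\big(a_0^q+A^qN^{-d/(p(s-d))}\big).$$

Since $a_0=AN^{-(d-1)/(p(s-1))}$, this is the claim. □

## Appendix C Proofs of the Lower Bounds

Fix a smooth $\beta:\mathbb R^d\to[0,1]$ that is supported in $[1/4,3/4]^d$ and equals 1 on $[1/3,2/3]^d$. For a cube $Q$, let $\beta_Q$ be its rescaling to $Q$. In this appendix, cells are cubes of side $h\asymp n^{-1/d}$ with disjoint interiors. Put

$$H=\eta\,n^{-s/d+1/p},\qquad b_Q=H\beta_Q .$$

For a small enough constant $\eta>0$, we have $\|b_Q\|_{W^s_p}\le1/2$.

The bound $e_n^{(j)}\gtrsim n^{-s/d}$ is classical. Place $\pm ch^s\beta_Q$, with independent random signs, on at least $2n$ cells. Given the observations, at least half of the signs remain uniformly distributed. Each of these contributes at least a constant times $h^{sq+d}$ to $\mathbb E\|\hat f-f\|_q^q$. This settles $j=2$, and also $j=1$ when $s\le d$.

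### C.1 Hidden Bumps

**Lemma C.1.** *Let $\|f_0\|_{W^s_p}\le1/2$. Divide at least $4n/(1-\alpha)$ cells into groups of equal size. Run on $f_0$ a method with budget $n$ that is conservative of order $j$. Then at least half of the groups contain a cell $Q$ with*

$$\mathbb P(\hat f\succeq_jf_0+b_Q)\ge(1-\alpha)/2 .$$

**Proof.** Let $\pi_Q$ be the probability that this run samples the interior of $Q$. Since $\sum_Q\pi_Q\le n$, at most half of the cells have $\pi_Q>(1-\alpha)/2$. So at least half of the groups contain a cell with $\pi_Q\le(1-\alpha)/2$. With the same seed, the runs on $f_0$ and on $f_0+b_Q\in\mathcal F$ coincide unless the first one samples the interior of $Q$. The stated probability is therefore at least $1-\alpha-\pi_Q$. □

For $j=0$, take $f_0=0$ and groups consisting of single cells. The lemma gives $\mathbb E\|\hat f\|_q^q\gtrsim nH^qh^d\asymp H^q$, as required.

It remains to treat $j=1$ and $s>d$. We use that, for $b\ge0$,

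$$\int_\Omega(\hat f-f_0-b)_+=\int_{\mathbb R}|\{f_0+b\le t<\hat f\}|\,dt\ge\int_{\mathbb R}\big(G_{\hat f}(t)-G_{f_0}(t-b)\big)_+dt. \tag{11}$$

### C.2 A Smooth Staircase

**Lemma C.2.** *Let $s>d$, $\delta=2^{-m}$ with $m\ge1$, and $J=\delta^{-d}$. There are disjoint cubes $K_0,\dots,K_{J-1}\subset\Omega$ with a common side $\asymp\delta$, and a smooth function $\Phi$ with $\|\Phi\|_{C^s}\lesssim1$, such that $\Phi=i\delta^s$ on $K_i$.*

**Proof.** Put $\zeta_j=2^{-(m-j)(1-d/s)}$ for $0\le j<m$, and let $\Omega$ be the cube of generation 0. Split each cube of generation $j$ into $2^d$ equal subcubes. Shrink each subcube concentrically by the factor $1-\zeta_j$ to obtain a child. Since $\prod_j(1-\zeta_j)\gtrsim1$, cubes of generation $j$ have side $\asymp2^{-j}$.

For each child, choose a cutoff with values in $[0,1]$ that equals 1 on the child and is supported inside the unshrunk subcube. Its derivatives of order at most $s$ can be taken to be $O((\zeta_j2^{-j})^{-s})$. Number the children of each cube $0,\dots,2^d-1$. Let $\Phi$ be the sum of all the cutoffs, each multiplied by its number and by $\delta^s2^{d(m-1-j)}$.

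The sets on which the derivatives of different cutoffs are nonzero are disjoint, and

$$\delta^s2^{d(m-j)}(\zeta_j2^{-j})^{-s}=1 .$$

Also $0\le\Phi\le\delta^{s-d}\le1$. Hence $\|\Phi\|_{C^s}\lesssim1$. On the cubes of generation $m$, the values of $\Phi/\delta^s$ run through all integers with at most $m$ digits in base $2^d$. □

In both constructions below, $\delta\to0$ and $J=o(n)$. Let $K_i'$ be the cube concentric with $K_i$ of half its side. Divide each $K_i'$ into $\mu^d$ cells, where $\mu$ is the least integer with $J\mu^d\ge4n/(1-\alpha)$. Then $h\asymp n^{-1/d}$ and $\mu\asymp\delta/h$. For $w\in C_c^\infty((0,1)^d)$, we write $w_i$ for its rescaling to $K_i$.

### C.3 Ramps

Take a dyadic $\delta\asymp n^{-1/d+1/(p(s-1))}$, and fix $w$ with $w(y)=y_1$ on $[1/4,3/4]^d$. Put

$$f_0=c\Big(\Phi+\delta^s\sum_iw_i\Big),$$

with $c$ so small that $\|f_0\|_{W^s_p}\le1/2$. A group consists of the cells of one $K_i'$ that have the same range of $x_1$. There are $J\mu$ groups. The values of $f_0$ on a group fill an interval $I$ of length $\asymp\delta^{s-1}h\asymp n^{-s/d+1/p}$. These intervals have disjoint interiors.

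Choose $\eta$ so that $H\le|I|/4$. For a cell $Q$ of the group, both $f_0$ and $f_0+b_Q$ then take values in $I$ on $Q$. Thus $G_{f_0+b_Q}-G_{f_0}$ is nonnegative, vanishes outside $I$, and has integral $\int b_Q\gtrsim Hh^d$. Lemma C.1 and (11) with $b=0$ give

$$\mathbb E\|\hat f-f_0\|_1\gtrsim J\mu Hh^d\asymp H(h/\delta)^{d-1}\asymp n^{-\frac sd+\frac{s-d}{p(s-1)}} .$$

Since $q\ge1$, this gives the first term of $\kappa_1$.

### C.4 Flat Maxima

We may assume $s-d>d/p$, since otherwise the second term of $\kappa_1$ is not positive. Take a dyadic $\delta\asymp n^{-1/d+1/(p(s-d))}$. Fix $w$ with $0\le w\le1$ and $w=1$ on $[1/4,3/4]^d$. Put $\sigma=c\delta^s$ and

$$f_0=c\Phi+\sum_iy_iw_i,\qquad y_i\in[0,\sigma/2].$$

For small $c$, we have $\|f_0\|_{W^s_p}\le1/2$ for every choice of the $y_i$. The choice of $\delta$ gives

$$H/\sigma\asymp\eta\,Jh^d\to0. \tag{12}$$

On $K_i'$, the function $f_0$ equals $t_i=i\sigma+y_i$, which is its maximum over $K_i$. Put $\omega_i=|\{t_i<f_0\le t_i+H\}|$. Once $H<\sigma/2$, this set misses all the cubes $K_{i'}$, and outside those cubes $f_0=c\Phi$. So $\omega_i$ depends only on $y_i$, and its average over $y_i\in[0,\sigma/2]$ is at most

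$$\frac{2H}\sigma\,|\{i\sigma\le c\Phi<(i+1)\sigma\}| .$$

We can therefore fix the $y_i$ so that $\sum_i\omega_i\le2H/\sigma$.

Let the cells of $K_i'$ form the $i$-th group. For a cell $Q$ of this group and $t_i+H/2<t<t_i+H$,

$$G_{f_0+b_Q}(t)-G_{f_0}(t-H/2)\ge(h/3)^d-\omega_i .$$

These ranges of $t$ are disjoint. Lemma C.1 and (11) with $b=H/2$ give

$$\mathbb E\|\hat f-f_0\|_q^q\ge\Big(\frac H2\Big)^{q-1}\mathbb E\int\Big(\hat f-f_0-\frac H2\Big)_+\gtrsim H^q\Big(\frac J2\Big(\frac h3\Big)^d-\frac{2H}\sigma\Big).$$

By (12), for small $\eta$ the right side is at least a constant times $H^qJh^d\asymp H^qn^{-d/(p(s-d))}$. This gives the second term of $\kappa_1$ and completes the proof of Theorem 3.1. □

### C.5 Proof of Proposition 3.2

Take $f_0=cx_1$ with norm at most $1/2$. Partition $\Omega$ into at least $4n$ cells, grouped into $1/h$ slabs by their range of $x_1$. Adding $\eta h^{s-1/p}\beta_Q$ on any set of cells in one slab keeps the function in $\mathcal F$, for small $\eta$. Since $s-1/p\ge1$, we may also arrange that the perturbed values stay in the range of $f_0$ on that slab.

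There are finitely many such perturbations. Almost surely, the output on $f_0$ therefore dominates all those that the run did not sample. In every run, at least half of the slabs have at least half of their cells unsampled. Each such slab contributes at least a constant times $h^{s-1/p}\cdot h$ to the right side of (11) with $b=0$. Hence $\|\hat f-f_0\|_1\gtrsim h^{s-1/p}$ almost surely. □
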